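# The Communication Cost of Reproducibility in Distributed Optimization: A Client-Level View of Inexact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent is run by $M$ clients, a gradient error at one client reaches the output divided by $M$, however small the error is. We ask how much communication this property requires. For strongly convex problems with condition number $\kappa$ and $K$ local gradient queries per round, the answer at any fixed accuracy is $\Theta(\sqrt\kappa+\kappa/K+\min\{M,\kappa\})$ rounds. If the output need only be insensitive to the largest client error, the last term disappears. Local updates therefore make acceleration reproducible, but no number of them keeps the influence of each client proportional to its weight. More precisely, when a fraction $\varphi\gtrsim1/\kappa$ of the clients has errors of size $\delta$, the best deviation of a reproducible $T$-round method is of order $(\varphi+\sqrt{\varphi/T})\,\delta/\mu$, where $\mu$ is the strong convexity parameter. A damped dual ascent method attains this bound. The lower bound covers all deterministic span methods whose coefficients are arbitrary functions of the inner products of past gradients.

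## 1. Introduction

We study the distributed problem

$$\min_{x}\ F(x):=\frac1M\sum_{m=1}^M F_m(x),\tag{1}$$

where client $m$ evaluates $\nabla F_m$ with an error of norm at most $\delta_m$. The levels $\delta_m$ may differ widely. One client may use nondeterministic hardware, or replace a training example, while all the others repeat their computations exactly. Following Ahn et al. (2022), we measure reproducibility by the distance between the outputs of two runs.

Gradient descent (GD) on the averaged gradient sets the benchmark. For $\mu$-strongly convex objectives, two runs stay within $2\bar\delta/\mu$ of each other, where $\bar\delta$ is the *mean* error level. This holds for all error levels at once, but GD needs order $\kappa$ communication rounds.

Accelerated methods need only order $\sqrt\kappa$ rounds, but they can amplify perturbations exponentially (Attia & Koren, 2021). Yang et al. (2026) obtain optimal reproducibility by running an accelerated method until it reaches its error floor, so the cost grows without bound as the errors shrink. The same paper uses inexact gradients to analyze local updates in dual ascent, but treats the two subjects separately.

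Bringing them together leads to the following question:

> *Can local updates give a communication-accelerated method the reproducibility of gradient descent? In particular, can the effect of each client's error still be divided by the number of clients?*

### 1.1. Our Contributions

The answer depends on how client errors are aggregated. Let $\hat\delta$ be the root mean square of the $\delta_m$.

We give a primal–dual method, *Local Damped Dual Ascent* (Local DDA), that reaches accuracy $\epsilon$ in $\mathcal O((\sqrt\kappa+\kappa/K)\log(1/\epsilon))$ rounds. When it is run for $T$ rounds, two runs differ by $\mathcal O((\bar\delta+\hat\delta/\sqrt T)/\mu)$ for every error profile. With equal error levels and $K\approx\sqrt\kappa$, it has both the deviation of GD and the optimal communication complexity. It also applies to decentralized networks.

Our main result is that the term $\hat\delta/\sqrt T$ cannot be removed, however large $K$ is. For a single inexact client, this term exceeds $\bar\delta$ until $T$ reaches $M$. Matching GD on every error profile consequently takes $\Omega(\min\{M,\kappa\})$ rounds. When $M\ge\kappa$, GD is optimal and local computation saves at most a constant factor. Table 1 summarizes the results.

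*Table 1.* Rounds needed for a fixed accuracy in the server setting. Constant factors are omitted. The last column indicates whether one number of rounds serves all error levels.

| Algorithm | Rounds | Deviation $\times\,\mu$ | All levels |
|---|---|---|---|
| GD | $\kappa$ | $\bar\delta$ | Yes |
| Inexact-AGD on the averaged gradient (Yang et al., 2026) | $\sqrt\kappa\log(1/\bar\delta)$ | $\bar\delta$ | No |
| Local DDA | any $T\gtrsim\sqrt\kappa+\kappa/K$ | $\bar\delta+\hat\delta/\sqrt T$ | Yes |
| Better of Local DDA and GD | $\sqrt\kappa+\kappa/K+\min\{M,\kappa\}$ | $\bar\delta$ | Yes |
| Lower bound (Corollary 2.7) | $\sqrt\kappa+\kappa/K+\min\{M,\kappa\}$ | $\bar\delta$ | Yes |

### 1.2. Related Work

**Distributed optimization.** Order $\sqrt\kappa$ rounds are necessary even with unlimited local computation (Arjevani & Shamir, 2015). Scaman et al. (2017) give the corresponding bound for networks. These rates are attainable with at most one gradient per round (Kovalev et al., 2020), so accuracy alone does not call for local updates.

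**(Primal)-dual algorithms.** The ingredients of Local DDA are known. Dual corrections of client drift appear in SCAFFOLD (Karimireddy et al., 2020), Scaffnew (Mishchenko et al., 2022) and Local ADA (Yang et al., 2026). Proximal damping appears in FedProx (Li et al., 2020), and FedDyn (Acar et al., 2021) combines the two. Mishchenko et al. showed that about $\sqrt\kappa$ plain local steps can replace momentum, and our potential function is modeled on theirs.

**Inexact gradients and stability.** Ahn et al. (2022) determined optimal deviations for a single oracle and conjectured that they are incompatible with acceleration. Attia & Koren (2022), Zhang et al. (2023) and Yang et al. (2026) combine stability with acceleration, paying a logarithm of the perturbation size. To our knowledge, no earlier work gives a round lower bound for reproducibility that grows with the number of clients.

**Semidefinite analyses.** Our lower bound uses convex interpolation and duality as in performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Its multipliers resemble those of algebraic stability for Runge–Kutta methods (Burrage & Butcher, 1979). Amplifying a perturbation through changing curvature is the mechanism of Attia & Koren (2021). Sundararajan et al. (2020) rule out acceleration for time-invariant distributed methods with one gradient per round, on the larger class of sector-bounded gradients.

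## 2. Reproducible Distributed Optimization

**Notations.** Client vectors are stacked as rows of a matrix, with inner product $\langle X,X'\rangle=\frac1M\sum_m\langle x^m,x'^m\rangle$ and the induced norm. We write $P=\mathbf 1\mathbf 1^\top/M$.

**Assumption 2.1.** The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $0\preceq W-P\preceq(1-p)I$ for some $p\in(0,1]$. The *server setting* is $W=P$ and $p=1$.

**Assumption 2.2.** Each $F_m$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$ (with $n$ arbitrary) or on $\ell_2$. Moreover, $M\ge2$ and $\kappa:=L/\mu\ge4$.

All methods start at the origin. Let $x^*$ solve (1), and measure the initial primal–dual distance by

$$R^2=\|x^*\|^2+\frac1{\mu LM}\sum_m\|\nabla F_m(x^*)\|^2.$$

A method is *$\epsilon$-accurate* if, with exact gradients, its output satisfies $\|\hat x-x^*\|\le\epsilon R$ on every instance.

**Definition 2.3.** An oracle has *profile* $(\delta_1,\dots,\delta_M)$ if every answer to client $m$ is within $\delta_m$ of the true gradient. Put $\bar\delta=\frac1M\sum_m\delta_m$ and $\hat\delta^2=\frac1M\sum_m\delta_m^2$. The *deviation* of a method is the supremum of $\|\hat x-\hat x'\|$ over instances and over pairs of oracles with that profile. The method is

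- *$C$-reproducible* if its deviation is at most $C\max_m\delta_m/\mu$ for every profile;
- *clientwise $C$-reproducible* if its deviation is at most $C\bar\delta/\mu$ for every profile.

We let $\Lambda_s$ be the least constant such that, for all $\delta>0$, the deviation is at most $\Lambda_s\delta$ whenever $s$ clients have level $\delta$ and the others have level $0$.

### 2.1. Local Damped Dual Ascent

Each client keeps an anchor $x^m$ and a dual variable $\zeta^m$. During a round it takes $K$ gradient steps on

$$y\mapsto F_m(x^m+y)+\langle\zeta^m,y\rangle+\frac{\|y\|^2}{2h}.$$

The parameters are

$$\beta=\frac1{16},\qquad \alpha=\min\Big\{\frac p4,\sqrt{\frac p\kappa},\frac K{8\kappa}\Big\},\qquad \frac1{\alpha_t}=\frac1\alpha+\frac{(t-\lceil T/2\rceil)_+}{512},\qquad h_t=\frac{\alpha_t}\mu.$$

None of them depends on the error levels.

---

**Algorithm 1** Local Damped Dual Ascent (Local DDA)

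1. **Input:** local steps $K\ge2$ and rounds $T$. Set $X_0=\zeta_0=0$.
2. **For** $t=0,\dots,T-1$:
   - Set $Y_0=0$. For $k=0,\dots,K-1$, let $G_k$ contain the oracle answers at the rows of $X_t+Y_k$, and set
     $$Y_{k+1}=Y_k-\tfrac1K\big[h_t(G_k+\zeta_t)+Y_k\big].$$
   - With $\bar Y=\frac1K\sum_{k<K}Y_k$, communicate to compute
     $$X_{t+1}=W\big(X_t+\beta(Y_K+\bar Y)\big),\qquad \zeta_{t+1}=\zeta_t+\frac\beta{h_t}(I-W)(X_t+\bar Y).$$
3. **Output:** $X_T$, with $\hat x$ the mean of its rows.

---

**Comparison with other algorithms.** Local ADA applies momentum to the dual variable and updates it with the last local iterate. Local DDA has no momentum and uses the average local iterate. Its damping term controls the drift throughout a round, which produces the factor $1/\sqrt T$ below.

### 2.2. Convergence

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, fix any profile and put*

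$$\Delta=\frac1\mu\Big(16\,\bar\delta+\frac{1024\,\hat\delta}{\sqrt{pT}}\Big).$$

*(a) Every run of Algorithm 1 satisfies $\|X_T-\mathbf 1x^{*\top}\|\le e^{-\alpha T/1024}R+\Delta$.*

*(b) Any two runs satisfy $\|X_T-X_T'\|\le2\Delta$.*

On a network, $W$ can be replaced by a shifted Chebyshev polynomial in $W$ of degree $q=\Theta(p^{-1/2})$, as in Scaman et al. (2017). This gives Assumption 2.1 with gap $1/2$. Let each iteration spend $q$ rounds on $qK$ local steps and $q$ rounds on mixing. The resulting method is $\mathcal O(1)$-reproducible and needs $\mathcal O((\sqrt{\kappa/p}+\kappa/K)\log(1/\epsilon))$ rounds. Another $\mathcal O(M/\sqrt p)$ rounds make it clientwise reproducible.

### 2.3. Lower Bounds

For the lower bounds, clients may share everything after each round. The bounds therefore also hold on every network.

**Definition 2.5.** In a *$(T,K)$-method*, each client makes $K$ successive queries in each of $T$ rounds. A query *sees* all answers from earlier rounds and the earlier answers to its own client. It is a linear combination of the answers it sees, and the output is a linear combination of all answers. The coefficients are arbitrary functions, possibly discontinuous, of the inner products among the answers being combined.

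This class contains GD, accelerated gradient descent, Local ADA and Local DDA. It also allows adaptive stepsizes and restarts based on inner products.

**Theorem 2.6.** *Let $\epsilon\le1/8$. Every $\epsilon$-accurate $(T,K)$-method has the following properties.*

*(a) If $1\le s\le M$ and $\varphi:=s/M\ge1/(\kappa-1)$, then*

$$\mu\Lambda_s\ge\varphi\qquad\text{and}\qquad(\mu\Lambda_s)(\mu\Lambda_M)\ge\frac1{4000}\sqrt{\frac\varphi T}.$$

*(b) $\mu\Lambda_M\ge\frac1{50}\sqrt{\kappa/(KT)}$.*

*(c) $T\ge\sqrt{(\kappa-1)/24}$.*

Part (a) is the main result, and it does not involve $K$. Part (c) is the classical communication bound in our normalization.

**Corollary 2.7.** *Fix $\epsilon\in(0,1/8]$ and $C\ge2080$. Among $\epsilon$-accurate $(T,K)$-methods, with implied constants depending only on $\epsilon$ and $C$:*

*(a) The least $T$ that permits $C$-reproducibility is $\Theta(\sqrt\kappa+\kappa/K)$.*

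*(b) The least $T$ that permits clientwise $C$-reproducibility is*

$$\Theta\big(\sqrt\kappa+\kappa/K+\min\{M,\kappa\}\big).$$

*(c) If $T$ exceeds a sufficiently large multiple of $\sqrt\kappa+\kappa/K$ and $\varphi=s/M\ge1/(\kappa-1)$, then the infimum of $\Lambda_s$ over $C$-reproducible methods is $\Theta\big((\varphi+\sqrt{\varphi/T})/\mu\big)$.*

For example, take $M\approx\kappa$ and $T\approx\sqrt\kappa$. In every accurate, reproducible method, some client can move the output $\Omega(\kappa^{1/4})$ times as far as it could under GD.

These bounds concern guarantees that hold for all error levels. For a prescribed positive level, the second row of Table 1 remains available.

## 3. Analysis Framework

Fix a $(T,K)$-method and rescale so that $L-\mu=1$. Then $\mu=1/(\kappa-1)$, and $f_m=F_m-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. We use the following interpolation theorem (Taylor et al., 2017). Finitely many triples $(x_i,u_i,f_i)$ are the points, gradients and values of a convex $1$-smooth function if and only if

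$$f_i-f_j-\langle u_j,x_i-x_j\rangle\ge\tfrac12\|u_i-u_j\|^2\qquad\text{for all }i,j.\tag{2}$$

Consider a run with exact gradients. Discard any query that repeats an earlier query of the same client, and transfer the coefficients of its answer to the first occurrence. Call the run *generic* if the remaining answers are linearly independent and (2) is strict for $f_m$ at any two remaining queries of each client $m$.

**Lemma 3.1.** *For every finite-dimensional instance $(F_m)$, there is a separable extension $F_m(x)+F_m'(y)$ on which the run is generic. The increase in $R^2$ can be made arbitrarily small.*

Fix a generic run and number its remaining queries $1,\dots,N$ chronologically. Its coefficients give $x=\Gamma g$ and $\hat x=c^\top g$, with $\Gamma$ strictly lower triangular. Substituting $g_i=\mu x_i+u_i$ turns these relations into

$$x=-Au,\qquad\hat x=-b^\top u,\qquad\text{where }A=-(I-\mu\Gamma)^{-1}\Gamma,\quad b=-(I-\mu A)^\top c.\tag{3}$$

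Seeing is transitive, so $A_{ij}=0$ unless query $i$ sees answer $j$. Put $B=I+A$. For positive weights $d\in\mathbb R^N$, define

$$\langle u,w\rangle_d=\sum_id_iu_iw_i,\qquad Q_d(u)=\langle u,Bu\rangle_d.$$

We identify a set $S$ of clients with the set of their queries.

The next lemma turns any vectors satisfying one inequality per query into two actual runs on a single convex instance.

**Lemma 3.2.** *Let $S$ consist of $s$ clients. Let $u_i,e_i$ be vectors in a Euclidean space, with $\|e_i\|\le1$ on $S$ and $e_i=0$ elsewhere. If*

$$\langle u_i-e_i,(Bu)_i-e_i\rangle\le0\qquad\text{for all }i,\tag{4}$$

*then $2\|b^\top u\|\le\Lambda_s$.*

By duality, reproducibility then yields weights on the queries.

**Lemma 3.3.** *Let $S$ consist of $s$ clients, and suppose $0<\Lambda_s<\infty$. There are positive weights $d_1,\dots,d_N$ and a measure $\nu$ on $S$ with $\nu(S)\le\Lambda_s^2$ such that*

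$$Q_d(u)\ge(b^\top u)^2\qquad\text{for all }u\in\mathbb R^N.\tag{5}$$

*Moreover, if $w\in[-1,1]^N$ is supported on $\mathcal I\subseteq S$, then*

$$\sum_{i\in\mathcal I}d_i|(Aw)_i|\le5\nu(\mathcal I),\qquad\sum_{i\in\mathcal I}d_i|(Bw)_i|\le6\nu(\mathcal I).\tag{6}$$

The last lemma limits how far earlier answers can move later queries.

**Lemma 3.4.** *Let $v$ be the weights of Lemma 3.3 for the set of all clients. Partition the queries into $q$ ordered layers, possibly empty, so that no query sees a later layer. Let a superscript $t$ denote restriction to layer $t$. Then, for every $u\in\mathbb R^N$,*

$$\sum_{t'<t}\langle u^t,A\mathbf 1^{t'}\rangle_v\le17\Lambda_M\Big(q\sum_tQ_v(u^t)\Big)^{1/2}.$$

### 3.1. Proof Sketches for Theorems 2.4 and 2.6

**Proof sketch for Theorem 2.4.** We apply a primal–dual potential to the difference of two runs. An error interacts with the common component of the iterates only through its mean, which gives the term $\bar\delta$. Its interaction with the client drift involves $\hat\delta$, but damping removes a constant fraction of the drift in each round. Decreasing the stepsizes then gives $\hat\delta/\sqrt T$. Appendix A has the details.

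**Proof sketch for Theorem 2.6(a).** Divide the clients into groups of size $s$, and give each group extra curvature in its own coordinate. To be accurate, a method must move the queries of these groups in response to the linear term shared by all clients. This gives a lower bound on a weighted sum of the displacements $|(A\mathbf 1)_i|$.

Within a round, a group's queries respond only to its own answers, and (6) bounds that response in terms of $\Lambda_s$. Lemma 3.4 shows that passing from one round to $T$ rounds costs only a factor of order $\sqrt T$. The groups have different weights, which we reconcile by taking harmonic sums with $v$. Appendices B and C contain the proofs.

## 4. Conclusion

We determined the communication complexity of two forms of reproducibility in the server setting. About $\sqrt\kappa$ local steps per round are necessary and sufficient to combine the accelerated round count with optimal sensitivity to the largest client error. Optimal sensitivity to the mean error requires order $\min\{M,\kappa\}$ rounds regardless of local computation.

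Our lower bounds do not cover methods outside Definition 2.5, and they do not quantify the error level at which the worst case occurs. The tight dependence of clientwise reproducibility on $p$ also remains open.

## A. Proofs for Local DDA

Consider two runs on the same instance, one exact and one with profile $(\delta_m)$. Their initial points may differ, provided the dual variables of each run sum to zero over the clients. The updates preserve this condition.

In this appendix, $X,\zeta,Y_k,G_k$ denote *differences* between the two runs. They obey the same linear updates as the runs themselves. Put

$$\|\zeta\|_*^2=\langle\zeta,(I-W)^\dagger\zeta\rangle\le\|\zeta\|^2/p,\qquad E_t=\|X_t\|^2+h_t^2\|\zeta_t\|_*^2.$$

**Lemma A.1.** *For every $t$,*

$$E_{t+1}\le\Big(1-\frac{\alpha_t}{256}\Big)E_t+\frac{\alpha_t\bar\delta^2}{\mu^2}+\frac{2\alpha_t^2\hat\delta^2}{p\mu^2}.$$

*Proof.* Write $X,\zeta,h,E$ for the quantities at time $t$. Let $E^+$ be the next potential with $h$ held fixed. Since $h_{t+1}\le h_t$, we have $E_{t+1}\le E^+$.

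Write $G_k=D_k+\Xi_k$, where $D_k$ is the difference of the true gradients and row $m$ of $\Xi_k$ has norm at most $\delta_m$. Let $\operatorname{avg}$ denote the average over $0\le k<K$, and set

$$\bar G=\operatorname{avg}G_k,\quad x^2=\operatorname{avg}\|X+Y_k\|^2,\quad y^2=\operatorname{avg}\|Y_k\|^2,\quad z=\|Y_K\|,\quad D^2=\operatorname{avg}\|D_k\|^2.$$

Summing the local updates gives

$$Y_K+\bar Y=-h(\bar G+\zeta).\tag{7}$$

**Part I: The communication step.** Let $V=X+\beta(Y_K+\bar Y)$ and $\gamma^2=\langle V,(I-W)V\rangle$. From $W^2\preceq W$ and (7),

$$\|WV\|^2\le\|X\|^2-2\beta h\langle X,\bar G+\zeta\rangle+2\beta^2(y^2+z^2)-\gamma^2.$$

Since $X+\bar Y=V+(1-\beta)\bar Y-\beta Y_K$, the dual update gives

$$h^2\|\zeta_{t+1}\|_*^2\le h^2\|\zeta\|_*^2+2\beta h\langle\zeta,X+\bar Y\rangle+2\beta^2(\gamma^2+y^2+z^2).$$

Adding these and using $\beta=1/16$,

$$16(E^+-E)\le-2h\langle X,\bar G\rangle+2h\langle\zeta,\bar Y\rangle+\tfrac14(y^2+z^2)-15\gamma^2.\tag{8}$$

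**Part II: The local steps.** Let $H_k=h(G_k+\zeta)+Y_k$. Telescoping $\|Y_{k+1}\|^2-\|Y_k\|^2$ gives

$$z^2=-2h\operatorname{avg}\langle Y_k,G_k\rangle-2h\langle\zeta,\bar Y\rangle-2y^2+\tfrac1K\operatorname{avg}\|H_k\|^2.$$

The mean of $H_k$ over $k$ is $-Y_K$, and its variance equals that of $hG_k+Y_k$. Hence

$$\operatorname{avg}\|H_k\|^2\le z^2+2y^2+4h^2(D^2+\hat\delta^2).$$

Using $K\ge2$ and $h/K\le1/(8L)$, we obtain

$$2h\langle\zeta,\bar Y\rangle\le-2h\operatorname{avg}\langle Y_k,G_k\rangle-y^2-\tfrac12z^2+\tfrac h{2L}D^2+2h^2\hat\delta^2.$$

Strong convexity and cocoercivity give $2\operatorname{avg}\langle X+Y_k,D_k\rangle\ge\mu x^2+D^2/L$. Substituting both bounds into (8),

$$16(E^+-E)\le-\alpha_tx^2-\tfrac h{2L}D^2-\tfrac34y^2-\tfrac14z^2-15\gamma^2+2h^2\hat\delta^2-2h\operatorname{avg}\langle X+Y_k,\Xi_k\rangle.\tag{9}$$

**Part III: Contraction.** We have $|\langle PX,\Xi_k\rangle|\le\bar\delta\sqrt E$ and $\|(I-P)X\|\le\gamma/\sqrt p+\beta(y+z)$. With $a=h\hat\delta/\sqrt p$, the last term of (9) is therefore at most

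$$2h\bar\delta\sqrt E+2a(\gamma+2y+z).$$

Next, $\|X\|^2\le2x^2+2y^2$, and (7) gives $h^2\|\zeta\|^2\le4(z^2+y^2+h^2D^2+h^2\hat\delta^2)$. Since $\alpha_t\le p/4$ and $\alpha_th\le p/L$,

$$\tfrac{\alpha_t}8E\le\tfrac{\alpha_t}4x^2+\tfrac3{16}y^2+\tfrac18z^2+\tfrac h{2L}D^2+\tfrac18h^2\hat\delta^2.$$

Thus (9) yields

$$16(E^+-E)\le-\tfrac{\alpha_t}8E+2h\bar\delta\sqrt E+(4ay-\tfrac12y^2)+(2az-\tfrac18z^2)+(2a\gamma-15\gamma^2)+\tfrac{17}8a^2.$$

The last four terms sum to at most $(8+8+\frac1{15}+\frac{17}8)a^2\le19a^2$. Also,

$$2h\bar\delta\sqrt E\le\tfrac{\alpha_t}{16}E+16\alpha_t\bar\delta^2/\mu^2.$$

Dividing by $16$ proves the lemma. ∎

**Proof of Theorem 2.4.** Define $U_0=0$ and $U_{t+1}=(1-\alpha_t/256)U_t+\alpha_t^2$. The schedule satisfies $\alpha_{t+1}\ge\alpha_t(1-\alpha_t/512)$, so induction gives $U_t\le512\alpha_t$. It also satisfies $\alpha_T\le1024/T$, and $\alpha_t=\alpha$ for at least $T/2$ rounds. Iterating Lemma A.1 therefore gives

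$$E_T\le e^{-\alpha T/512}E_0+\frac{256\,\bar\delta^2}{\mu^2}+\frac{2^{20}\hat\delta^2}{pT\mu^2}\le e^{-\alpha T/512}E_0+\Delta^2.$$

For (a), compare with the stationary exact run $x^m=x^*$, $\zeta^m=-\nabla F_m(x^*)$. Here $E_0\le R^2$, because $h_0^2/p\le1/(\mu L)$.

For (b), compare each run with the exact run started at zero. Then $E_0=0$, and the triangle inequality finishes the proof. ∎

## B. Proofs for the Analysis Framework

**Proof of Lemma 3.1.** Let $N_0=MKT$ and $\eta\in(0,1/4]$. On $\mathbb R^{N_0}$, take $F_m'(y)=\frac\mu2\|y\|^2+\psi_m(y)$, starting from $\psi_m(y)=\frac14\|y\|^2$. We modify $\psi_m$ as the queries arrive, in order of round, local step and client.

Suppose client $m$ makes a query whose $y$-component differs from those of all its earlier queries. Add to $\psi_m$ a smooth compactly supported function that vanishes near those earlier components, with gradient and Hessian bounded by $\eta/N_0$. Choose it so that the $y$-component of the new answer lies outside the span of the $y$-components of all earlier answers. This is possible because that span is a proper subspace. Earlier answers do not change, so the run we construct is the true run on the final instance.

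Suppose instead that the $y$-component equals that of an earlier query of the same client. Both queries are combinations of retained answers, whose $y$-components are independent. The two queries then coincide entirely, and the later one is discarded.

The retained answers are thus independent. Moreover, $\frac14I\preceq\nabla^2\psi_m\preceq\frac34I$. So $\psi_m$ satisfies (2) with $\frac23$ in place of $\frac12$, and its gradient is injective. This makes (2) strict at distinct retained queries.

Finally, the $y$-components of the minimizer and of the local gradients at the minimizer have norm at most $2\eta$. Their contribution to $R^2$ vanishes as $\eta\to0$. ∎

**Proof of Lemma 3.2.** Denote the queries, answers and output of the generic run by $x_i^0$, $g_i^0=\mu x_i^0+u_i^0$ and $\hat x^0$. Put $x=-Au$ and $g=\mu x+u$, so that $x=\Gamma g$.

The $g_i^0$ are independent, so some linear map $\Phi$ sends each $g_i^0$ to $g_i$. It follows that

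$$\Phi x_i^0=x_i,\qquad\Phi u_i^0=u_i,\qquad\Phi\hat x^0=-b^\top u.$$

For small $\delta>0$, define two linear isometries

$$\iota_\pm w=\big((I-\delta^2\Phi^\top\Phi)^{1/2}w,\ \pm\delta\Phi w\big).$$

For each query $i$ of client $m$, prescribe the two triples

$$\big(\iota_\pm x_i^0,\ \ \iota_\pm u_i^0\mp(0,\delta e_i),\ \ f_m(x_i^0)\big).$$

We check (2) for these triples. For two different queries, the inequality converges as $\delta\to0$ to a strict inequality of the generic run, so it holds for small $\delta$. For the two triples of the same query, it reads

$$2\delta^2\langle u_i-e_i,\ x_i-u_i+e_i\rangle\ge0,$$

which is (4).

The interpolation theorem now provides a convex $1$-smooth function for each client. Adding $\frac\mu2\|\cdot\|^2$ gives one instance satisfying Assumption 2.2.

On this instance, let oracle $\pm$ return $\iota_\pm g_i^0$ to the client of query $i$ at the point $\iota_\pm x_i^0$, and exact gradients elsewhere. Its errors are at most $\delta$ on $S$ and zero outside $S$.

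Isometries preserve inner products. By induction, the method uses the same coefficients with either oracle as in the generic run, so it queries $\iota_\pm x_i^0$ and outputs $\iota_\pm\hat x^0$. These two outputs are at distance $2\delta\|b^\top u\|$, which is therefore at most $\Lambda_s\delta$. ∎

**Proof of Lemma 3.3.** Maximize $\|b^\top u\|^2$ subject to the hypotheses of Lemma 3.2. This is a semidefinite program in the Gram matrix of the vectors $u_i$ and $e_i$, and its value is at most $\Lambda_s^2/4$.

Its dual minimizes $\sum_{i\in S}\nu_i$ over $d,\nu\ge0$ such that, for all real $u$ and all real $e$ supported on $S$,

$$\sum_{i\in S}\nu_ie_i^2+\sum_id_i(u_i-e_i)\big((Bu)_i-e_i\big)\ge(b^\top u)^2.\tag{10}$$

The dual is strictly feasible. Indeed, $B$ is lower triangular with unit diagonal, so $Q_d$ is positive definite for $d_i=\eta^i$ with $\eta$ small. Scaling $d$ up, and then taking $\nu$ large, makes the difference of the two sides of (10) positive definite.

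Strong duality gives a feasible pair with $\nu(S)<\Lambda_s^2/2$. Mixing in a small amount of the strictly feasible pair makes all entries positive while preserving this bound.

We next arrange that $d_i\le\nu_i$ on $S$. With $\xi=u+\frac12Au$,

$$(u_i-e_i)\big((Bu)_i-e_i\big)=(\xi_i-e_i)^2-\tfrac14(Au)_i^2.$$

After minimizing over $e_i$, an index $i\in S$ contributes

$$\frac{\xi_i^2}{1/d_i+1/\nu_i}-\frac{d_i}4(Au)_i^2$$

to the left side of (10). Replace $(d_i,\nu_i)$ by $\big((1/d_i+1/(2\nu_i))^{-1},\,2\nu_i\big)$. The first term is unchanged and the second does not decrease, so (10) still holds. Now $d_i\le\nu_i$ on $S$, and $\nu(S)\le\Lambda_s^2$.

Taking $e=0$ in (10) gives (5). For (6), take $u=w$ and choose signs $\sigma_i\in\{\pm1\}$ with $\sigma_i(Aw)_i=|(Aw)_i|$. Set $e_i=w_i+\sigma_i$ on $\mathcal I$ and $e_i=0$ elsewhere. Then (10) gives

$$\sum_{i\in\mathcal I}d_i|(Aw)_i|\le4\nu(\mathcal I)+\sum_{i\in\mathcal I}d_i\le5\nu(\mathcal I).$$

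The second bound follows from $|(Bw)_i|\le1+|(Aw)_i|$. ∎

**Proof of Lemma 3.4.** Let $\nu$ be the measure accompanying $v$. Pad with empty layers up to a power of two. Every pair $t'<t$ lies in exactly one pair $(\mathcal I,\mathcal I')$ of sibling dyadic intervals of layers, with $\mathcal I$ on the left. Their common length is some $2^\ell<q$.

By causality, $\langle\mathbf 1_{\mathcal I},Bu_{\mathcal I'}\rangle_v=0$. The form $Q_v$ is positive semidefinite by (5), so the Cauchy–Schwarz inequality for its symmetric part gives

$$\langle u_{\mathcal I'},A\mathbf 1_{\mathcal I}\rangle_v\le2\sqrt{Q_v(u_{\mathcal I'})\,Q_v(\mathbf 1_{\mathcal I})}.$$

Convexity gives $Q_v(u_{\mathcal I'})\le2^\ell\sum_{t\in\mathcal I'}Q_v(u^t)$, and (6) gives $Q_v(\mathbf 1_{\mathcal I})\le6\nu(\mathcal I)$. By Cauchy–Schwarz again, the sibling pairs of length $2^\ell$ together contribute at most

$$2\sqrt6\,\Lambda_M\,2^{\ell/2}\Big(\sum_tQ_v(u^t)\Big)^{1/2}.$$

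Summing over $\ell$ completes the proof, since $2\sqrt6/(1-2^{-1/2})<17$. ∎

We also need to combine two systems of weights.

**Lemma B.1.** *If positive weights $d$ and $v$ both satisfy (5), then $\omega_i=d_iv_i/(d_i+v_i)$ satisfies $Q_\omega(u)\ge\frac12(b^\top u)^2$ for all $u$.*

*Proof.* Let divisions be entrywise. For $\lambda\in\mathbb R^N$, we have $Q_d(\lambda/d)=\lambda^\top B(\lambda/d)$, which is linear in $1/d$. Since $1/\omega=1/d+1/v$,

$$Q_\omega(\lambda/\omega)=Q_d(\lambda/d)+Q_v(\lambda/v)\ge\big(b^\top(\lambda/d)\big)^2+\big(b^\top(\lambda/v)\big)^2\ge\tfrac12\big(b^\top(\lambda/\omega)\big)^2.$$

Every $u$ has the form $\lambda/\omega$. ∎

## C. Proofs for the Lower Bounds

We keep the normalization $L-\mu=1$.

**Proof of Theorem 2.6.**

**Part I: The instance.** Let $J=\lfloor1/\varphi\rfloor$, so that $\frac12\le\varphi J\le1$. Choose disjoint groups $S_1,\dots,S_J$ of $s$ clients each. Let $H$ be the Huber function whose derivative $H'$ is the projection onto $[-1/\mu,1/\mu]$. On $\mathbb R^{J+1}$, define

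$$F_m(x)=\frac\mu2\|x\|^2-\sqrt J\,x^{(0)}-\sum_{j=1}^Jx^{(j)}+\frac\mu\varphi\sum_{j=1}^J\mathbb 1\{m\in S_j\}\,H(x^{(j)}).$$

Assumption 2.2 holds because $\mu/\varphi\le1$.

The minimizer has $x^{*(0)}=\sqrt J/\mu$ and $x^{*(j)}=1/(2\mu)$ for $j\ge1$. The mean squared norm of the local gradients there is at most $J/(4\varphi)\le J/(4\mu)$. Hence $R^2\le3J/(2\mu^2)$. By Lemma 3.1, we can extend the instance so that the run is generic and $R^2\le2J/\mu^2$. Let $A$ and $b$ come from this run.

Define $r^j\in\mathbb R^N$ by $r_i^j=(\mu/\varphi)H'(x_i^{(j)})$ for $i\in S_j$ and $r_i^j=0$ otherwise. By (3),

$$x^{(j)}=A\mathbf 1-Ar^j,\qquad\hat x^{(j)}=b^\top\mathbf 1-b^\top r^j,\qquad\hat x^{(0)}=\sqrt J\,b^\top\mathbf 1.$$

Accuracy with $\epsilon\le1/8$ implies

$$J\Big(b^\top\mathbf 1-\frac1\mu\Big)^2+\sum_j\Big(b^\top\mathbf 1-b^\top r^j-\frac1{2\mu}\Big)^2\le\frac J{32\mu^2}.$$

By the triangle inequality, the vector $\big(b^\top r^j-\frac1{2\mu}\big)_j$ has norm at most $\sqrt J/(4\mu)$. We conclude that

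$$b^\top\mathbf 1\ge\frac1{2\mu},\qquad\sum_j(b^\top r^j)^2\ge\frac J{16\mu^2}.\tag{11}$$

For any set $S$ of $s$ clients, Lemma 3.2 with $u=e=\mathbf 1_S$ gives $\Lambda_s\ge2b^\top\mathbf 1_S$. Averaging over $S$ and using (11) yields $\mu\Lambda_s\ge\varphi$.

For the remaining claims in (a) and (b), we may assume $\Lambda_M<\infty$. Then $0<\Lambda_s\le\Lambda_M<\infty$. Apply Lemma 3.3 to each group $S_j$ to obtain $(d^j,\nu^j)$, and to the set of all clients to obtain $(v,\nu)$.

**Part II: Accuracy forces the queries to move.** The number $r_i^j$ is zero or has the sign of $x_i^{(j)}$, and $|r_i^j|\le\min\{|x_i^{(j)}|,1/\varphi\}$. Thus $r_i^j(x_i^{(j)}-r_i^j)\ge0$, which gives

$$r_i^j(Br^j)_i\le r_i^j(A\mathbf 1)_i\le|(A\mathbf 1)_i|/\varphi.$$

Let $\omega_i^j=d_i^jv_i/(d_i^j+v_i)$. By Lemma B.1,

$$\tfrac12(b^\top r^j)^2\le Q_{\omega^j}(r^j)\le\frac1\varphi\sum_{i\in S_j}\omega_i^j|(A\mathbf 1)_i|.$$

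Define $u_i=(\omega_i^j/v_i)\operatorname{sign}((A\mathbf 1)_i)$ for $i\in S_j$, and $u_i=0$ outside the groups. Summing over $j$ and using (11),

$$\langle u,A\mathbf 1\rangle_v\ge\frac{\varphi J}{32\mu^2}\ge\frac1{64\mu^2}.\tag{12}$$

By construction, $|u_i|\le1$, and $v_i|u_i|\le d_i^j$ on $S_j$.

**Part III: Reproducibility limits the movement.** Take the rounds as layers. Let $\mathcal I_{t,j}$ be the set of queries made by $S_j$ in round $t$. Within round $t$, a query in $\mathcal I_{t,j}$ sees only answers in $\mathcal I_{t,j}$. Applying (6) with the weights $d^j$ on each of these sets gives

$$\sum_tQ_v(u^t)\le\sum_{t,j}\sum_{i\in\mathcal I_{t,j}}d_i^j\big|(Bu_{\mathcal I_{t,j}})_i\big|\le6\sum_j\nu^j(S_j)\le6J\Lambda_s^2.$$

The same argument gives $\sum_t\langle u^t,A\mathbf 1^t\rangle_v\le5J\Lambda_s^2$. Applying (6) with the weights $v$ on each round bounds this last sum by $5\Lambda_M^2$ as well. It is therefore at most the geometric mean $5\sqrt J\Lambda_s\Lambda_M$.

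Adding the contribution of distinct rounds from Lemma 3.4,

$$\langle u,A\mathbf 1\rangle_v\le\big(5+17\sqrt{6T}\big)\sqrt J\,\Lambda_s\Lambda_M\le47\sqrt{T/\varphi}\;\Lambda_s\Lambda_M.$$

Together with (12), this proves (a), since $64\cdot47<4000$.

**Part IV: The dependence on $K$.** Use Part I with $s=M$, so that $J=\varphi=1$. Write $r=r^1$ and $\rho^2=\langle r,r\rangle_v$. By (11), $|b^\top r|\ge1/(4\mu)$, and in particular $\rho>0$.

Since $r_ix_i^{(1)}\ge r_i^2/\mu$, inequality (5) gives

$$\langle r,A\mathbf 1\rangle_v=Q_v(r)+\langle r,x^{(1)}-r\rangle_v\ge\frac1{16\mu^2}+(\kappa-2)\rho^2\ge\frac{\sqrt{\kappa-2}}{2\mu}\,\rho.$$

Now take the $KT$ pairs (round, local step) as layers. The matrix $A$ has no entries within a layer, so Lemma 3.4 gives

$$\langle r,A\mathbf 1\rangle_v\le17\Lambda_M\sqrt{KT}\,\rho.$$

Part (b) follows from $\kappa-2\ge\kappa/2$ and $34\sqrt2<50$.

**Part V: The classical bound.** An accurate method needs $T\ge1$, so we may assume $\kappa\ge25$. We use Nesterov's chain split between clients, as in Arjevani & Shamir (2015).

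Work on $\ell_2$, with the convention $x^{(0)}=1$. Every client has the term $\frac\mu2\|x\|^2$. One group of $\lfloor M/2\rfloor$ clients also has $\frac14\sum_{i\ge0\text{ even}}(x^{(i)}-x^{(i+1)})^2$, and a second such group has the corresponding sum over odd $i$.

The minimizer is $x^{*(i)}=\theta^i$, where $\theta\in(0,1)$ solves

$$\mu\theta=c_0(1-\theta)^2,\qquad c_0=\frac{\lfloor M/2\rfloor}{2M}\ge\frac16.$$

Hence $1-\theta\le\sqrt{6\mu}\le\frac12$, and

$$\|\nabla F_m(x^*)\|^2\le\Big(2\mu^2+\frac{(1-\theta)^2}{\theta^2}\Big)\|x^*\|^2\le12\mu L\|x^*\|^2.$$

It follows that $R\le4\|x^*\|$.

Each round makes at most one new coordinate nonzero, so $\|\hat x-x^*\|\ge\theta^T\|x^*\|$. Accuracy then requires $1-T(1-\theta)\le\theta^T\le\frac12$. This gives $T\ge1/\sqrt{24\mu}$, which is (c). ∎

**Proof of Corollary 2.7.** For the upper bounds, apply Theorem 2.4 with $p=1$. If $K=1$, spread each iteration with two local steps over two rounds. This gives the upper bounds in (a) and (c), because a fraction $\varphi$ of clients at level $\delta$ has $\bar\delta=\varphi\delta$ and $\hat\delta=\sqrt\varphi\,\delta$.

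For (b), note that $\hat\delta\le\sqrt M\,\bar\delta$. Running at least $M$ iterations therefore gives deviation at most $2080\,\bar\delta/\mu$. If $M>\kappa$, use GD with stepsize $1/L$ instead. Its exact step contracts by $1-1/\kappa$, so it has deviation at most $2\bar\delta/\mu$ and is $\epsilon$-accurate after $\lceil\kappa\log(1/\epsilon)\rceil$ rounds.

For the lower bounds, a $C$-reproducible method has $\mu\Lambda_M\le C$. Parts (b) and (c) of Theorem 2.6 then give (a), and part (a) of the theorem gives (c).

A clientwise $C$-reproducible method is also $C$-reproducible, and it satisfies $\mu\Lambda_s\le C\varphi$. Take $s=\lceil M/(\kappa-1)\rceil$, so that $1/(\kappa-1)\le\varphi\le2/\min\{M,\kappa-1\}$. Theorem 2.6(a) yields $C^2\varphi\ge\sqrt{\varphi/T}/4000$, and hence

$$T\ge\frac1{4000^2\,C^4\,\varphi}\ge\frac{\min\{M,\kappa-1\}}{2\cdot4000^2\,C^4}.$$

Combined with (a), this proves (b). ∎
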